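# Balanced binary networks can be downscaled to the square root of their in-degree, and no further

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a neuronal network be made if it must keep its mean activities and population-averaged correlations? The established answer is that the number $K$ of synapses per neuron can be lowered by at most a constant factor, and not at all without external noise. We show that this limit belongs to random wiring, and we determine the limit over all wirings. The full-scale model is a randomly connected balanced network of binary threshold neurons, taken in the limit of many neurons. It has Poisson update times, no delays, and strong stable feedback on every population mode. At any fixed small accuracy, the smallest Poisson-updated binary network that reproduces its means, autocovariances and size-normalized population covariances has of order $\sqrt K$ neurons, with of order $\sqrt K$ synapses each. The lower bound allows arbitrary wiring, update rules, delays and external input. It is attained by a fully connected module whose neurons receive private noise and a normalized recurrent input. On a finite time window, plain threshold neurons suffice at the cost of a logarithmic factor.

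## 1 Introduction

Most simulated neuronal networks are smaller than the circuits they represent. Van Albada, Helias and Diesmann [1] asked how far this reduction can go before the first two moments of the activity change. They argued that the averaged correlations fix the effective connectivity between populations. Fewer synapses must therefore be stronger, which raises the variance $\sigma^2_{\rm int}$ of the recurrent input. The excess can be subtracted from the variance $\sigma^2_{\rm ext}$ of the external drive until none is left. The factor $\kappa$ by which in-degrees are multiplied thus obeys

$$\kappa\ \ge\ \frac{\sigma_{\rm int}^2}{\sigma_{\rm int}^2+\sigma_{\rm ext}^2}.\tag{1}$$

They concluded that the reducibility of asynchronous networks is fundamentally limited. Later rescaling schemes preserve rates and single-neuron irregularity in much smaller networks, but weaken the population feedback [2, 3].

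The derivation of (1) uses linear response and treats the inputs of a neuron as nearly independent. It leaves open whether a different wiring or neuron rule could do better, and whether any limit applies to all designs. We answer both questions for the balanced network of binary neurons [4]. With respect to its first two population-averaged moments, such a network can be replaced by a module whose total number of synapses is of the order of the in-degree of one original neuron. No network with the same type of update clock achieves a smaller order.

Several ingredients have precedents. The approximate theory of correlations in binary networks is developed in [5–8], and their mean-field theory at finite in-degree in [9, 10]. Negative feedback is known to suppress population fluctuations [6, 11]. In predictive coding, densely connected networks operate with a feedback gain as large as their size [12, 13]. In particular, Kadmon, Timcheck and Ganguli [13] separate this gain from synaptic disorder and approximate the effect of disorder by colored noise. Our module uses these ideas. What we add is a proof, with error bounds, that it reproduces a prescribed network, together with a matching lower bound over all designs. Limits on noise suppression in other settings appear in [14], and general variance lower bounds for Poisson functionals in [15].

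The Results begin with definitions and a solvable example. We then derive the exact statistics of the full-scale network, state the square-root law, and give its lower and upper bounds in general form. Finally, we show that (1) holds for randomly wired networks with general gain functions. Proofs are in the Methods.

## 2 Results

### 2.1 Networks and the statistics to be preserved

A *network* has finitely many neurons, divided into populations $\alpha=1,\dots,L$ that contain fixed rational fractions $\gamma_\alpha>0$ of them. Neuron $i$ has a state $n_i(t)\in\{0,1\}$ and an independent Poisson clock of rate 1. Each tick carries an independent uniform mark $U\in[0,1]$.

The state of a neuron changes only at its own ticks. The new state may be any measurable function of the time, the mark, the external input, and the earlier trajectories of the neuron and its presynaptic neurons. The external input and the history before time 0 are arbitrary, provided they are jointly independent of the later ticks and marks. This allows delays, memory, heterogeneity and shared input. A *synapse* is an ordered pair of connected neurons.

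For a stationary network of $N$ neurons, let $\bar n_\alpha$ be the average state in population $\alpha$ and $m_\alpha$ its mean. Let $a_\alpha(\Delta)$ be the population average of the single-neuron autocovariances, and put

$$C_{\alpha\beta}(\Delta)=N\operatorname{Cov}\big(\bar n_\alpha(t+\Delta),\bar n_\beta(t)\big).\tag{2}$$

The averaged pairwise cross-covariances of [1] are $(C_{\alpha\beta}-\delta_{\alpha\beta}a_\alpha/\gamma_\alpha)/N$. Thus $(m,a,C)$ determines the averaged first and second moments up to the known factor $1/N$.

Primes denote a downscaled network, with $N'$ neurons and $N'K'$ synapses. It *reproduces $(m,a,C)$ with accuracy $\varepsilon$* if, for all $\alpha$ and $\Delta$,

$$|m'_\alpha-m_\alpha|\le\varepsilon,\qquad |a'_\alpha(\Delta)-a_\alpha(\Delta)|\le\varepsilon,\qquad \|C'(\Delta)-C(\Delta)\|\le\varepsilon\|C(0)\|.\tag{3}$$

The last error is relative because $C$ is small in a balanced network. Its entries, which include the cross-covariances between excitatory and inhibitory neurons, are of order at most $1/\sqrt K$ [8]. A nonstationary network reproduces the statistics *on $[0,T]$* if (3) holds for all pairs of times in that interval.

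The statistics we need to reproduce have the following form. Take $m\in(0,1)^L$ and write $v_\alpha=m_\alpha(1-m_\alpha)$. Take an effective connectivity matrix $W$ such that all eigenvalues of $P=\mathbb 1-W$ have positive real part. Take even, integrable, Lipschitz functions $q_\alpha$ that are convex and nonincreasing on $[0,\infty)$, with $q_\alpha(0)\le v_\alpha$. For $\Delta\ge0$ define

$$b_\alpha(\Delta)=\int_0^\infty e^{-u}q_\alpha(\Delta+u)\,du,\qquad a_\alpha(\Delta)=v_\alpha e^{-\Delta}+\int_0^\Delta e^{-(\Delta-u)}b_\alpha(u)\,du,\tag{4}$$

and put $D_\alpha=v_\alpha-b_\alpha(0)$. Then $\dot a_\alpha(0+)=-D_\alpha$, and $\ddot a_\alpha=a_\alpha-q_\alpha$ for $\Delta>0$.

Let $C$ be the covariance function of the stationary solution of

$$dY=(-PY+\pi)\,dt+\operatorname{diag}(2D_\alpha/\gamma_\alpha)^{1/2}\,dB.\tag{5}$$

Here $B$ is Brownian motion, and $\pi$ is an independent centered Gaussian process with covariance $\operatorname{diag}(q_\alpha/\gamma_\alpha)$. In the frequency domain,

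$$\hat C(\omega)=(i\omega+P)^{-1}\operatorname{diag}\!\Big(\frac{(1+\omega^2)\hat a_\alpha(\omega)}{\gamma_\alpha}\Big)(-i\omega+P^T)^{-1}.\tag{6}$$

We call such a triple $(m,a,C)$ *linear-response statistics*. The case $q=0$ is the delay-free binary theory used in [1].

The statistics have *gain $G\ge1$ with constant $\Lambda$* if

$$\|P\|\le\Lambda G,\qquad \|e^{-Pt}\|\le\Lambda e^{-Gt/\Lambda}\ \ (t\ge0),\qquad m_\alpha,\ 1-m_\alpha,\ \gamma_\alpha,\ D_\alpha\ge1/\Lambda.\tag{7}$$

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, and constants $c>0$, depend only on $\Lambda$. We have $e^{-\Lambda Gt}|y|\le|e^{-P^Tt}y|\le\Lambda e^{-Gt/\Lambda}|y|$. The Brownian term in (5) therefore contributes a covariance of order $1/G$, while $\pi$ contributes $O(1/G^2)$. Hence

$$y^TC(0)y\asymp|y|^2/G.\tag{8}$$

### 2.2 Feedback removes the internal variance: a simple example

Consider one fully connected population of even size $N'$, and put $Y=\bar n-\frac12$. Let $W=-N'/(2k)$ for an integer $1\le k\le N'/2$. At a tick, a neuron becomes active with probability $\frac12+WY$. This probability equals 0 at $Y=k/N'$ and 1 at $Y=-k/N'$, so $Y$ never leaves the interval between these values.

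The drift of $Y$ is exactly $-(1-W)Y$, and the flip rate per neuron is $f=\frac12-2W\,\mathbb EY^2$. Stationarity requires $2(1-W)\mathbb EY^2=f/N'$, which gives

$$C'(\Delta)=\frac{e^{-(1-W)|\Delta|}}{4\,(1-W+W/N')}.$$

For independent neurons, the recurrent input $WY$ would have variance $W^2/(4N')$. Keeping this bounded requires an in-degree of order $W^2$, which is the origin of (1). For large $|W|$, the actual variance is about $|W|/(4N')$, because every neuron reads the very sum that the feedback stabilizes. An in-degree of order $|W|$ is then enough.

### 2.3 Exact statistics of the full-scale network

In a *random network*, each neuron of population $\alpha$ has $K_{\alpha\beta}$ inputs drawn independently and uniformly from population $\beta$. At a tick it becomes active if $U\le F_\alpha(x)$, where $x$ is the vector of its current inputs and $F_\alpha$ takes values in $[0,1]$. Let $\bar F_\alpha(m)$ be the mean of $F_\alpha$ for independent inputs with means $m_\beta$.

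**Theorem 1.** *Fix the in-degrees and gain functions, and suppose that no $F_\alpha$ simply copies or negates one input. Let $m=\bar F(m)\in(0,1)^L$ and $W_{\alpha\beta}=\partial\bar F_\alpha/\partial m_\beta$. Suppose that all eigenvalues of $\mathbb 1-W$ have positive real part. Start the neurons independently with means $m_\alpha$. Compute the statistics at time $t$ for fixed wiring, and average them over the wiring.*

*As $N\to\infty$ and then $t\to\infty$, these statistics converge to linear-response statistics with this $m$ and $W$.*

Thus (6) is exact at every in-degree in this limit, provided it is evaluated with the true autocovariance.

The *balanced network* is the following special case. Its in-degrees are $k_{\alpha\beta}K$, for positive integers $k_{\alpha\beta}$, and its weights are $j_{\alpha\beta}/\sqrt K$. A neuron becomes active when its total input reaches a threshold $\theta_\alpha$. The external drive is $\sqrt K\mu_\alpha$ plus Gaussian noise of variance $\sigma^2_{\alpha,\rm ext}\ge0$, drawn afresh at each tick. We make two assumptions.

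**(B1)** The matrix $(j_{\alpha\beta}k_{\alpha\beta})$ is invertible, and the solution $m^*$ of $\sum_\beta j_{\alpha\beta}k_{\alpha\beta}m^*_\beta+\mu_\alpha=0$ lies in $(0,1)^L$.

Let $\Phi$ be the standard normal distribution function, and define

$$I(m)=\Phi'(\Phi^{-1}(m)),\qquad \sigma^2_{\alpha,\rm int}=\sum_\beta j_{\alpha\beta}^2k_{\alpha\beta}m^*_\beta(1-m^*_\beta),\qquad \sigma_\alpha^2=\sigma^2_{\alpha,\rm int}+\sigma^2_{\alpha,\rm ext}.$$

The susceptibility is $S_\alpha=I(m^*_\alpha)/\sigma_\alpha$.

**(B2)** All eigenvalues of $W^*=(S_\alpha j_{\alpha\beta}k_{\alpha\beta})$ have negative real part.

**Lemma 1.** *Under (B1) and (B2), for large $K$ there are fixed points $m\to m^*$ to which Theorem 1 applies, with $W/\sqrt K\to W^*$. The resulting statistics have gain $\sqrt K$, with a constant $\Lambda$ independent of $K$.*

We call these the *full-scale statistics*.

### 2.4 The square-root law

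**Theorem 2.** *Assume (B1) and (B2). There are positive constants $c_1,c_2,\varepsilon_0,K_0$ such that the following holds for $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) Every stationary network that reproduces the full-scale statistics with accuracy $\varepsilon$ has $N'\ge K'\ge c_1\sqrt K$.*

*(b) Some stationary network with $N'=K'\le c_2\sqrt K/\varepsilon^2$ reproduces them with accuracy $\varepsilon$.*

*(c) For each $T\ge1$, they are reproduced on $[0,T]$ with accuracy $\varepsilon$ by a suitably initialized network of threshold neurons with private noise. Its weights have the original signs, and its size is*
$$N'=K'\le c_2\sqrt K\max\{\varepsilon^{-2},\log(KT)\}.$$

At fixed accuracy, the minimal total number of synapses is therefore of order $K$. This includes the case $\sigma_{\rm ext}=0$, in which (1) permits no reduction.

Independent copies of a network together have the same $(m,a,C)$ as one copy. One can therefore also keep the number of neurons, and with it the absolute size of the averaged covariances, while lowering the in-degree to order $\sqrt K$.

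Theorem 2 follows from Lemma 1 and the next two theorems.

### 2.5 Limit to in-degree scaling in arbitrary networks

Feedback cannot correct a flip before some neuron has registered it. Let $d_i$ be the number of other neurons that receive input from neuron $i$, and let $f_i$ be its mean flip rate.

**Theorem 3.** *In every stationary network, for all real coefficients $u_i$,*

$$\operatorname{Var}\Big(\sum_iu_in_i(t)\Big)\ \ge\ \sum_i\frac{u_i^2f_i}{4(d_i+1)}.\tag{9}$$

*If the network reproduces linear-response statistics of gain $G$ with accuracy $\varepsilon\le1/(8\Lambda^2)$, then $K'+1\gtrsim G$.*

The inequality holds at every finite size and involves no linearization.

### 2.6 Correlation-preserving modules

Fix linear-response statistics satisfying (7). In the full-scale network, synapses provide both population feedback and single-neuron variability. In the module they provide only the feedback.

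The variability comes from private external input. Give each neuron $i$ of population $\alpha$ an independent stationary renewal process, whose intervals exceed $\Delta$ with probability $\dot q_\alpha(\Delta+)/\dot q_\alpha(0+)$. An interval of length $\Delta$ then contains no renewal with probability $q_\alpha(\Delta)/q_\alpha(0)$. Let $\chi_i(t)$ be a Bernoulli variable of mean $m_\alpha$ that is redrawn at each renewal, and put

$$p_i(t)=m_\alpha+\sqrt{q_\alpha(0)/v_\alpha}\,\big(\chi_i(t)-m_\alpha\big).$$

If $q_\alpha=0$, put $p_i=m_\alpha$. In either case $p_i$ takes values in $[0,1]$ and has mean $m_\alpha$ and autocovariance $q_\alpha$.

Connect all $N'$ neurons to each other and to themselves. With $Y=\bar n-m$, the recurrent input is

$$h=\lambda(Y)\,WY,\qquad \lambda(y)=\min\Big\{1,\frac1{2\Lambda\|Wy\|_\infty}\Big\}.\tag{10}$$

At a tick, neuron $i$ of population $\alpha$ becomes active if $U\le F_i$, where

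$$F_i=p_i+(1-p_i)\frac{h_\alpha^+}{1-m_\alpha}-p_i\frac{h_\alpha^-}{m_\alpha},\qquad h^\pm=\max(\pm h,0).\tag{11}$$

Equivalently, it becomes active if $h_\alpha+\xi_i\ge0$. Here $\xi_i$ is drawn uniformly from $[0,m_\alpha]$ with probability $p_i$, and from $[m_\alpha-1,0)$ otherwise.

The normalization $\lambda$ acts only during rare large excursions and ensures global stability. Replacing it by 1 in the rule $h_\alpha+\xi_i\ge0$ gives the *threshold module*. Its weights are $W_{\alpha\beta}/(\gamma_\beta N')$ and its thresholds are $(Wm)_\alpha$.

**Theorem 4.** *Suppose that (7) holds and that all $\gamma_\alpha N'$ are integers. There are $\delta_0,c_3>0$, depending only on $\Lambda$, such that the following holds whenever $\delta=G/N'\le\delta_0$.*

*(a) The module has a stationary state that reproduces $(m,a,C)$ with accuracy $O(\sqrt\delta)$.*

*Suppose in addition that $T\ge1$ and $N'\ge c_3G\log(2GT)$.*

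*(b) The threshold module, started from that state, reproduces $(m,a,C)$ on $[0,T]$ with accuracy $O(\sqrt\delta)$.*

*(c) Let $T\delta\le1$, and let $\varphi$ be any finite signed vector measure on $[0,T]$. In the stationary module, $N'\operatorname{Var}\int\bar n(t)\cdot\varphi(dt)$ equals the value prescribed by $C$ up to a relative error $O(\sqrt{T\delta})$.*

Part (c) covers every linear filter of duration $T$. It therefore also controls the strongly suppressed slow components of the population activity.

### 2.7 Limit to in-degree scaling under random wiring

Changing only the gain functions does not circumvent (1).

**Theorem 5.** *Assume (B1) and (B2). For a sequence $K\to\infty$, consider random networks satisfying the hypotheses of Theorem 1, with in-degrees $\kappa_Kk_{\alpha\beta}K$, where $0<\kappa_K\le1$. If their limiting statistics reproduce the full-scale statistics with accuracy tending to zero, then*

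$$\liminf_{K\to\infty}\kappa_K\ \ge\ \max_\alpha\frac{\sigma^2_{\alpha,\rm int}}{\sigma^2_{\alpha,\rm int}+\sigma^2_{\alpha,\rm ext}}.$$

## 3 Discussion

For balanced binary networks satisfying (B1) and (B2), the results give the following picture.

i) The bound of [1] is a property of random wiring. There it holds for general gain functions, and its constant comes from the extremal property of Gaussian half-spaces.

ii) With the wiring left free, the in-degree can be lowered from order $K$ to order $\sqrt K$ at fixed accuracy. The external noise must then take over the role of the internal variance, which the feedback suppresses.

iii) No further reduction in order is possible, because a neuron with few targets produces fluctuations that are registered too late to be canceled.

Several restrictions should be kept in mind. The full-scale statistics are defined by taking $N\to\infty$ before $t\to\infty$, although Theorems 3 and 4 apply to any statistics satisfying (4)–(7). Assumption (B2) excludes networks with a population mode that receives no strong feedback, such as the symmetric examples of [1]. The module has no delays and uses non-Gaussian, temporally correlated noise. It preserves averages over pairs, and we make no claim about their distribution. The constants and the dependence on $\varepsilon$ have not been optimized, so the savings at cortical values of $K$ remain to be measured.

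The proof of the variance bound also applies to spike counts of neurons with bounded conditional intensity (Section 4.1). Deterministic integrate-and-fire neurons have no Poisson update clock and are not covered. Whether they obey the same square-root law remains open.

## 4 Methods

### 4.1 Unregistered flips: proof of Theorem 3

Generate the ticks of each neuron in $(0,t]$ from marked *candidates* of rate 2, each retained by an independent fair coin. For a candidate, let $Z$ be the change of state that it would cause if retained. Call a candidate of neuron $i$ at time $s$ *terminal* if neither $i$ nor any of its $d_i$ targets has a candidate in $(s,t]$.

Condition on the external input, the initial history, all candidates and marks, and the coins of the nonterminal candidates. Terminality depends only on the candidate times. The terminal coins therefore remain independent and fair.

Every $Z$ is determined by the conditioned data. To see this, consider a candidate of neuron $i$. All earlier candidates of $i$ and of its presynaptic neurons are nonterminal, since this candidate follows them. Their coins are known, and their values of $Z$ are known by induction in time.

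The sum $\sum_iu_in_i(t)$ is thus a known quantity plus $\sum u_iZ\cdot\text{coin}$, taken over the terminal candidates. Consequently,

$$\operatorname{Var}\Big(\sum_iu_in_i(t)\Big)\ge\frac14\,\mathbb E\sum_{\rm terminal}u_i^2Z^2=\frac14\sum_iu_i^2\int_0^t2f_i\,e^{-2(d_i+1)(t-s)}\,ds.\tag{12}$$

The equality is the Mecke formula for Poisson processes. It uses that $Z$ depends only on the past, the external input and the candidate's mark, whereas terminality depends only on later candidates. Letting $t\to\infty$ proves (9).

The argument did not use that states are binary. If $n_i(t)$ counts the spikes of a neuron whose conditional intensity is at most 1, then (12) holds with $f_i$ its stationary firing rate.

For the second claim, let $\bar f$ be the average flip rate in population $\alpha$. Since $f_i\le1$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in\alpha}\frac{f_i}{d_i+1}\ge\frac{(\sum_{i\in\alpha}f_i)^2}{\sum_{i\in\alpha}(d_i+1)}\ge\frac{(\gamma_\alpha N'\bar f)^2}{N'(K'+1)}.$$

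Together with (9), this yields

$$K'+1\ge\frac{\bar f^{\,2}}{4C'_{\alpha\alpha}(0)}.\tag{13}$$

From $\dot a_\alpha(0+)\le-1/\Lambda$ and $\ddot a_\alpha\le1$ we get $a_\alpha(0)-a_\alpha(1/\Lambda)\ge1/(2\Lambda^2)$. A neuron whose states at two times differ has flipped in between, so $2[a'_\alpha(0)-a'_\alpha(\Delta)]\le\bar f\Delta$. The assumed accuracy therefore implies $\bar f\ge1/(2\Lambda)$. By (3) and (8), $C'_{\alpha\alpha}(0)\lesssim1/G$, and (13) gives $K'+1\gtrsim G$. ∎

### 4.2 First and second moments of the module: proof of Theorem 4

**Stationary state.** By (10), $F_i\in[p_i/2,(1+p_i)/2]$. With probability $1/2$, whatever the value of $p_i$, a mark falls outside this interval. The outcome of that tick does not depend on the network state.

Consider the event that, during a given unit interval, every neuron ticks and all ticks are of this kind. Such events have positive probability and are independent across intervals. Each one erases the previous state. Running the dynamics from the latest of them defines a stationary process on $\mathbb R$, as in coupling from the past [16].

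**Population equation.** Let $\pi_\alpha$ now denote the average of $p_i-m_\alpha$ over population $\alpha$. Averaging (11) gives

$$dY=(-Y+h+\pi+r^{(1)})\,dt+dM,\qquad r^{(1)}_\alpha=-\pi_\alpha\Big(\frac{h^+_\alpha}{1-m_\alpha}+\frac{h^-_\alpha}{m_\alpha}\Big).\tag{14}$$

Here $M$ is a martingale in a filtration that contains the entire external input. In particular, its increments are uncorrelated with $\pi$. Note that $|r^{(1)}|\le|\pi|/2$. With $r=r^{(1)}+(\lambda-1)WY$,

$$dY=(-PY+\pi+r)\,dt+dM.\tag{15}$$

**Concentration.** Put $z=GY$ and $\zeta=\min(|z|,1)$. The matrix $H=G\int_0^\infty e^{-P^Tt}e^{-Pt}dt$ has eigenvalues of order 1 and satisfies $P^TH+HP=G\mathbb 1$. Define

$$\ell(z)=\sqrt{1+z^THz}-1.$$

Then $\ell\asymp\min(|z|^2,|z|)$, $|\nabla\ell|\lesssim\zeta$, and the Hessian of $\ell$ is bounded.

We have $-Y+h=-(1-\lambda)Y-\lambda PY$. Also $|WY|\lesssim|z|$, so $\lambda\gtrsim\min(1,1/|z|)$. Hence

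$$\nabla\ell\cdot(-Y+h)\le-\frac{\lambda|z|^2}{2(1+\ell)}\le-c\zeta^2.$$

Let $\Psi=e^{\eta\ell/\delta}$ for a small constant $\eta>0$, and write $\mathcal L\Psi$ for its drift. The jumps of $z$ have size $O(\delta)$ and total rate at most $N'=G/\delta$. A jump $\Delta z$ changes $\ell$ by $\nabla\ell\cdot\Delta z+O(\delta^2)$. Using (14) and $e^x-1\le x+x^2$ for $|x|\le1$, we obtain

$$\frac{\mathcal L\Psi}{\eta G}\le\frac\Psi\delta\Big[-c\zeta^2+O\big(\zeta|\pi|+\delta+\eta\zeta^2\big)\Big]\le\frac\Psi\delta\Big[-\frac c2\zeta^2+A(\delta+|\pi|^2)\Big].$$

This holds for all sufficiently small $\eta$, with a constant $A$ independent of $\eta$.

If $\frac c2\zeta^2\ge(A+1)(\delta+|\pi|^2)$, the right side is at most $-\Psi$. Otherwise, one of two cases occurs.

- $\zeta^2\lesssim\delta$. For small $\delta_0$ this gives $|z|<1$ and $\ell/\delta\lesssim1$.
- $\zeta^2\lesssim|\pi|^2$. Since $|z|\lesssim G$, we always have $\ell\lesssim G\zeta^2$. Thus $\ell/\delta\lesssim N'|\pi|^2$.

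Using also $1/\delta\le N'$, we find in all cases that

$$\frac{\mathcal L\Psi}{\eta G}\le-\Psi+A_1\big(1+N'|\pi|^2\big)e^{A_1\eta N'|\pi|^2},$$

with $A_1$ independent of $\eta$. Each $\pi_\alpha$ is an average of $\gamma_\alpha N'$ independent, bounded, centered variables. By Hoeffding's inequality, the last term has bounded expectation once $\eta$ is small enough.

Stationarity gives $\mathbb E\mathcal L\Psi=0$, so $\mathbb E\Psi\lesssim1$. Writing $\|\cdot\|_k$ for $L^k$ norms, we conclude that

$$\|z\|_4\lesssim\sqrt\delta,\qquad \mathbb P(\lambda<1)\lesssim e^{-c/\delta}.\tag{16}$$

Since $|r|\lesssim|z|\,(|\pi|+\mathbf 1_{\lambda<1})$, Hölder's inequality gives

$$\|r\|_2\lesssim\sqrt\delta\,\big(N'^{-1/2}+e^{-c/\delta}\big).\tag{17}$$

**Single neurons.** Let $n_i^0$ use the same ticks and marks as $n_i$, with $p_i$ in place of $F_i$. Conditioning on its tick times shows that it has mean $m_\alpha$, autocovariance (4), and flip rate $2D_\alpha$.

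The probability that $n_i\ne n_i^0$ has time derivative $\mathbb E|F_i-p_i|-\mathbb P(n_i\ne n_i^0)$. In the stationary state, therefore,

$$\mathbb P(n_i\ne n_i^0)=\mathbb E|F_i-p_i|\lesssim\sqrt\delta.$$

This proves the first two bounds in (3). It also shows that the flip rate $f_\alpha=\mathbb E[n_i(1-F_i)+(1-n_i)F_i]$ equals $2D_\alpha+O(\sqrt\delta)$.

**Population covariances.** Define

$$\tilde Y(t)=\int_{-\infty}^te^{-P(t-s)}(dM+\pi\,ds).$$

The components of $M$ have no common jumps, and $\mathbb E\,d[M_\alpha]=f_\alpha\,dt/(\gamma_\alpha N')$. The covariance of $\pi$ is $\operatorname{diag}(q_\alpha/\gamma_\alpha)/N'$. So $N'$ times the covariance of $\tilde Y$ is exactly the covariance of (5), with $f_\alpha$ in place of $2D_\alpha$. It differs from $C$ by $O(\sqrt\delta/G)$ at every lag.

By (7), (15) and (17),

$$\sqrt{N'}\,\|Y-\tilde Y\|_2\lesssim\sqrt{N'}\,\|r\|_2/G\lesssim\sqrt{\delta/G},$$

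while $\sqrt{N'}\|\tilde Y\|_2\lesssim G^{-1/2}$. The Cauchy–Schwarz inequality gives $\|C'(\Delta)-C(\Delta)\|\lesssim\sqrt\delta/G$. With (8), this proves (a).

**Threshold neurons.** Run both modules with the same initial state, external input, ticks and marks. They agree until a tick occurs while $\lambda<1$. By (16), the expected number of such ticks in $[0,T]$ is $O(N'Te^{-c/\delta})$.

All statistics in (3) thus differ between the modules by $O(N'^2Te^{-c/\delta})$. This is $O(\sqrt\delta/G)$ when $1/\delta\ge c_3\log(2GT)$ and $c_3$ is large. Part (b) follows.

**Filters.** Put $\psi(s)=\int_{[s,\infty)}e^{-P^T(t-s)}\varphi(dt)$. By (15),

$$\int Y\cdot d\varphi=\int\psi\cdot(dM+\pi\,ds+r\,ds).$$

Let $V$ be the variance prescribed by (5). Its Brownian part gives $V\gtrsim\int|\psi|^2$. The terms containing $M$ and $\pi$ together have variance $(1+O(\sqrt\delta))V/N'$.

For $s<0$ we have $\psi(s)=e^{P^Ts}\psi(0)$, and $\psi$ vanishes for $s>T$. Hence (7) implies $(\int|\psi|)^2\lesssim T\int|\psi|^2$. Under the size condition, (17) gives $N'\|r\|_2^2\lesssim\delta$. It follows that

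$$N'\,\Big\|\int\psi\cdot r\,ds\Big\|_2^2\lesssim T\delta V.$$

The Cauchy–Schwarz inequality now proves (c). ∎

### 4.3 Moments of random networks: proof of Theorem 1

**The tree process.** As in [9], consider the infinite tree in which each node of type $\alpha$ has $K_{\alpha\beta}$ children of type $\beta$ as its inputs. Clocks, marks and initial states are independent.

To evaluate a node at time $t$, find its last tick and query its children at that time. If there is no tick, read its initial state. The number of nodes queried is dominated by a continuous-time branching process with bounded offspring, and so has finite moments of all orders. Since $\bar F(m)=m$, the state $X_x(t)$ of a node $x$ of type $\alpha$ has mean $m_\alpha$ at all times. Denote its autocovariance by $a_\alpha(s,t)$.

For a queried node $x$, let $\partial_x$ be the change in the root's value when the answer at $x$ is switched from 0 to 1. For a root of type $\alpha$ evaluated at time $t$, define

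$$R_{\alpha\beta}(t,du)=\sum_{x\text{ of type }\beta}\mathbb E\big[\partial_x;\ x\text{ is queried at a time in }du\big].$$

The root contributes a point mass at $t$. For other nodes, $\partial_x$ is the product of the effect of $x$ on a child of the root and the effect of that child on the root. Given the root's last tick, these factors are independent. The means of the second factor sum to $W_{\alpha\beta}$ over the children of type $\beta$. Therefore

$$R(t,\cdot)=\mathbb 1\,\delta_t+\int_0^te^{-(t-s)}W\,R(s,\cdot)\,ds.$$

The unique solution with locally bounded total variation is

$$R(t,du)=\mathbb 1\,\delta_t(du)+e^{-P(t-u)}W\,du,\qquad0\le u\le t.\tag{18}$$

**The limit $N\to\infty$.** Apply the same queries in the finite network. The *data* of a neuron are its input list, ticks, marks and initial state. They are independent across neurons.

The number of neurons queried has moments bounded uniformly in $N$. Indeed, going backward in time, each neuron already reached adds a bounded number of new ones at rate at most 1.

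The evaluation can be coupled with a query tree whose nodes carry independent uniform labels from their populations. The two agree unless a label repeats, which has probability $O(1/N)$. The same holds for evaluations of one neuron at two times. Means and autocovariances therefore converge to those of the tree.

For the population covariance, first include the wiring in the randomness. Choose neurons $i$ and $i'$ independently and uniformly in populations $\alpha$ and $\beta$. Put $g_1=n_i(s)$ and $g_2=n_{i'}(t)$, so that

$$\operatorname{Cov}(\bar n_\alpha(s),\bar n_\beta(t))=\operatorname{Cov}(g_1,g_2).$$

Let $\mathcal A$ be the set of neurons queried for $g_1$. Let $g_2'$ be the value of $g_2$ computed from an independent copy of all data. Let $g_2''$ use the original data on $\mathcal A$ and the copy elsewhere. The evaluation of $g_1$ has not inspected any data outside $\mathcal A$, so $(g_1,g_2'')$ has the law of $(g_1,g_2)$. Thus

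$$\operatorname{Cov}(g_1,g_2)=\mathbb E\big[g_1(g_2''-g_2')\big].\tag{19}$$

The integrand vanishes unless the independent evaluations of $g_1$ and $g_2'$ share a neuron. Given the first evaluation, this has probability $O(|\mathcal A|/N)$, by symmetry within populations. The analogous bound holds given the second.

By the Cauchy–Schwarz inequality, the probability that the evaluations share a neuron while either repeats a label internally is $O(N^{-3/2})$. The same estimate holds for the two labeled trees. Two coincidences between these trees have probability $O(N^{-2})$.

Up to $o(1/N)$, (19) is therefore a sum over single coincidences. Such a coincidence pairs a node $x$ of the first tree, queried at time $u$, with a node $y$ of the second, queried at time $w$. They have a common type $\beta'$, and their labels agree with probability $1/(\gamma_{\beta'}N)$.

In this situation, $g_2''$ is obtained from $g_2'$ by answering the query at $y$ with the state of $x$ at time $w$. This takes finitely many additional queries, which meet no further coincidence with probability tending to 1. In the limit,

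$$g_1=g_{1,0}+\partial_x\,X_x(u),\qquad g_2''-g_2'=\partial'_y\,\big(X_x(w)-X'_y(w)\big).$$

Here $g_{1,0}$ is the root's value when the answer at $x$ is 0, and the primes on the right refer to the second tree. The variables $g_{1,0},\partial_x,\partial'_y,u,w$, and the events that $x$ and $y$ are queried, are jointly independent of the subtrees rooted at $x$ and $y$. Averaging over these subtrees leaves $\partial_x\partial'_y\,a_{\beta'}(u,w)$.

The product of the two tree sizes is integrable. Summing over $x$ and $y$ by dominated convergence gives

$$\lim_{N\to\infty}N\operatorname{Cov}(\bar n(s),\bar n(t))=\iint R(s,du)\operatorname{diag}\!\Big(\frac{a_\alpha(u,w)}{\gamma_\alpha}\Big)R(t,dw)^T.\tag{20}$$

To obtain the average covariance at fixed wiring, we must subtract the covariance between two runs that share only their wiring. The same calculation applies, with only the input lists shared on $\mathcal A$. Two such runs on the tree are independent, so $a_\alpha(u,w)$ is replaced by 0 and the correction vanishes. The correction to the autocovariances vanishes for the same reason.

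**The limit $t\to\infty$.** Expand $F_\alpha$ in the orthonormal products $\prod_{j\in\mathcal S}(x_j-m_{\beta(j)})/\sqrt{v_{\beta(j)}}$, where $\beta(j)$ is the type of input $j$. Denote the coefficients by $\hat F_\alpha(\mathcal S)$, and define

$$Q_\alpha(y)=\sum_{\mathcal S\ne\emptyset}\hat F_\alpha(\mathcal S)^2\prod_{j\in\mathcal S}\frac{y_{\beta(j)}}{v_{\beta(j)}},\qquad \rho=\max_\alpha\frac1{v_\alpha}\sum_j\hat F_\alpha(\{j\})^2.$$

Since $0\le F_\alpha\le1$, we have $Q_\alpha(v)=\operatorname{Var}F_\alpha\le v_\alpha$. The value $\rho=1$ would force some $F_\alpha$ to be both affine and $\{0,1\}$-valued, and thus to copy or negate one input. Hence $\rho<1$.

Conditioning on the root's last ticks before $s$ and $t$, where $s\le t$, gives

$$a_\alpha(s,t)=v_\alpha e^{-(t-s)}+\int_s^t du\,e^{-(t-u)}\int_0^sdw\,e^{-(s-w)}\,Q_\alpha(a(w,u)).\tag{21}$$

By Gronwall's inequality, this equation has at most one bounded solution. The coefficients of $Q$ are nonnegative, so iteration from 0 increases to that solution.

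Each iterate also increases when both times are shifted forward. Exchanging these two monotone limits shows that $a(t,t+\Delta)$ converges. Its limit $a(\Delta)$ is obtained by iterating (4) from 0 with $q_\alpha=Q_\alpha(a)$.

We next verify the required properties of $q$. Put $\nu=(1-\rho)/4$, and suppose that an iterate satisfies $a_\beta(\Delta)\le v_\beta e^{-\nu\Delta}$ for all $\beta$. Then

$$q_\alpha(\Delta)\le v_\alpha\big[\rho e^{-\nu\Delta}+(1-\rho)e^{-2\nu\Delta}\big].$$

Using $1/(1+x)\le1-x+x^2$, we obtain

$$b_\alpha(\Delta)\le v_\alpha e^{-\nu\Delta}\Big[\frac\rho{1+\nu}+\frac{1-\rho}{1+2\nu}\Big]\le(1-\nu)\,v_\alpha e^{-\nu\Delta}.$$

By (4), the next iterate satisfies the same exponential bound. The limit $q$ is therefore integrable, and

$$D_\alpha\ge v_\alpha(1-\rho)/4.\tag{22}$$

If an iterate is nonnegative, convex and nonincreasing, then so is the resulting $q_\alpha$. The next iterate satisfies $\ddot a_\alpha=a_\alpha-q_\alpha$. The difference $a_\alpha-q_\alpha$ is nonnegative at 0 and tends to 0 at infinity. On any maximal interval where it was negative, it would be concave with zero limits at both ends, which is impossible.

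The next iterate is thus convex. It is nonincreasing because it tends to 0, and (4) gives $|\dot a_\alpha|\le v_\alpha$. These properties pass to the limit and give the required properties of $q$.

Finally, the kernel (18) is integrable. We may therefore send both times to infinity in (20) at fixed lag. The Fourier transform of the kernel is

$$\mathbb 1+(i\omega+P)^{-1}W=(1+i\omega)(i\omega+P)^{-1},$$

which gives (6). ∎

### 4.4 The balanced state: proofs of Lemma 1 and Theorem 2

Put $m=m^*+y/\sqrt K$. By the central limit theorem, locally uniformly in $y$,

$$\bar F_\alpha(m)-m_\alpha\ \longrightarrow\ \Phi\Big(\frac{\sum_\beta j_{\alpha\beta}k_{\alpha\beta}y_\beta-\theta_\alpha}{\sigma_\alpha}\Big)-m^*_\alpha.$$

By (B1), the limit has a unique zero, where its Jacobian is the invertible matrix $W^*$. Invariance of the Brouwer degree gives zeros $y_K$ converging to it. These are the required fixed points.

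Differentiating the product measure shows that, for any gain function,

$$W_{\alpha\beta}=\frac1{v_\beta}\operatorname{Cov}\Big(F_\alpha,\sum_{j:\,\beta(j)=\beta}x_j\Big).\tag{23}$$

The joint central limit theorem, uniform integrability and Gaussian integration by parts give $W/\sqrt K\to W^*$.

Inputs of the same type enter $F_\alpha$ symmetrically, so

$$\rho=\max_\alpha\sum_\beta\frac{W_{\alpha\beta}^2v_\beta}{k_{\alpha\beta}Kv_\alpha}\ \longrightarrow\ \max_\alpha\frac{I(m_\alpha^*)^2}{m^*_\alpha(1-m^*_\alpha)}\,\frac{\sigma^2_{\alpha,\rm int}}{\sigma_\alpha^2}<1.$$

The last step is the strict Cauchy–Schwarz inequality: $I(m)$ is the covariance of a standard normal variable with the indicator of its upper tail of probability $m$. In particular, no $F_\alpha$ copies or negates an input, and (22) bounds $D_\alpha$ away from 0.

Since $P/\sqrt K\to-W^*$, assumption (B2) gives the bounds on $P$ in (7) with $G=\sqrt K$. This proves Lemma 1. ∎

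Theorem 2(a) now follows from Theorem 3 and $K'\le N'$. For (b) and (c), apply Theorem 4 with the smallest admissible $N'$ above a large multiple of $\sqrt K/\varepsilon^2$ or of $\sqrt K\max\{\varepsilon^{-2},\log(KT)\}$, respectively. The signs are preserved because $W_{\alpha\beta}$ has the sign of $j_{\alpha\beta}$ for large $K$. ∎

### 4.5 Random wiring: proof of Theorem 5

Fix $\alpha$ and write $K'_{\alpha\beta}=\kappa_Kk_{\alpha\beta}K$. For independent inputs with means $m'_\beta$, define

$$Z=\sum_\beta\frac{W'_{\alpha\beta}}{K'_{\alpha\beta}}\sum_{j:\,\beta(j)=\beta}(x_j-m'_\beta),\qquad s^2=\sum_\beta\frac{W'^{\,2}_{\alpha\beta}\,v'_\beta}{K'_{\alpha\beta}}.$$

By (23), $\operatorname{Cov}(F'_\alpha,Z)=\operatorname{Var}Z=s^2$, so $s\le1/2$. Applying this to each $\alpha$ gives $\|W'\|\lesssim\sqrt{\kappa_KK}$.

We next recover the effective connectivity from the covariances, in an approximate form of the correspondence found in [1]. Put $G=\sqrt K$. For $\Delta>0$, equation (5) gives

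$$\dot C(\Delta)=-PC(\Delta)+\operatorname{Cov}(\pi(\Delta),Y(0)).$$

The last term is $O(\|C(0)\|^{1/2})=O(G^{-1/2})$. For $0\le u\le1$, it follows that

$$G\,C(u/G)=e^{-uP/G}\,G\,C(0)+O(G^{-1/2}).$$

The same holds with primes, because $\|P'\|\lesssim G$ and $\|C'(0)\|\lesssim1/G$. By (3) and (8), every limit point $P'_\infty$ of $P'/G$ satisfies $e^{-uP'_\infty}=e^{uW^*}$ on $[0,1]$. Hence $W'/\sqrt K\to W^*$.

In particular, $\liminf\kappa_K>0$, and

$$s^2=\frac{I(m^*_\alpha)^2\,\sigma^2_{\alpha,\rm int}}{\kappa_K\,\sigma_\alpha^2}+o(1).\tag{24}$$

All in-degrees tend to infinity, so $Z/s$ is asymptotically standard normal. We now use the usual half-space argument for first-order Fourier coefficients [17]. Choose $z$ with $1-\Phi(z)=m^*_\alpha$. Since $0\le F'_\alpha\le1$,

$$s=\mathbb E\big[F'_\alpha Z/s\big]\le z\,m'_\alpha+\mathbb E(Z/s-z)^+\ \longrightarrow\ I(m^*_\alpha).$$

Comparison with (24) gives $\liminf\kappa_K\ge\sigma^2_{\alpha,\rm int}/\sigma_\alpha^2$ for every $\alpha$. ∎
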